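\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{The Limits of Global Testing in Multivariate\\ Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global tests in multivariate regression discontinuity designs pool observations along the treatment boundary because few observations lie near any one boundary point. This paper determines how much pooling can achieve. It finds the minimax detection exponent for every number $d\ge2$ of running variables and every smoothness $s>0$, when the density of the running variables is only known to be bounded above and away from zero. Effects of one sign can be detected at the univariate rate $n^{-s/(2s+1)}$ if and only if $d\le 2s+1$. Effects of unknown sign can be detected at the rate $n^{-2s/(4s+d+1)}$, with unknown error variances, if and only if $d\le4s+1$. In higher dimensions, the exponents are governed by the number of treated and control units that nearly coincide across the boundary. They are attained by tests that control size in finite samples for every configuration of the running variables. For effects of unknown sign in high dimensions, the optimal test uses the error variance, and this requirement is shown to be unavoidable in general. Finally, tests that learn the signs of the effects on one fold and test the signed average on the other are shown to lose a power of $n$, already with two running variables.
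\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design with several running variables assigns treatment according to the side of a known boundary on which a unit falls. A basic question in such a design is whether treatment has an effect anywhere on that boundary. This paper determines how small an effect can be detected, and constructs tests that reach this limit while controlling size in finite samples.

Designs of this kind arise from multiple test scores (Papay, Willett and Murnane, 2011) and from geographic borders (Keele and Titiunik, 2015). Imbens and Wager (2019) derive minimax linear estimators for them. Cattaneo, Titiunik and Yu (2026) develop uniform confidence bands and estimators of boundary averages. Chen and Gao (2026) study integrals over submanifolds and obtain, for a hypersurface, the univariate rate $n^{-s/(2s+1)}$, where $s$ is the smoothness of the regression function. Bugni, Crippa and Restrepo (2026) test for manipulation along general boundaries.

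The global testing problem studied here is posed by Samiahulin (2026). That paper estimates the sign of the effect along the boundary, and then pools the sign-corrected outcomes in a univariate RD regression on the distance to the boundary. Its aim is a test that remains useful when local estimation breaks down, because the sample is small or the running variables are many. It does not determine the power that such a test, or any other, can have. Results on boundary averages do not settle the question either. Positive and negative effects cancel in an average. Moreover, once the number $d$ of running variables exceeds $2s+1$, most neighborhoods of the univariate bandwidth $n^{-1/(2s+1)}$ contain no observations.

The answer can be stated through one quantity. Let $m(\rho)$ be the order of the number of independent comparisons of treated and control outcomes that can be formed with bias of order $\rho$. The smallest detectable average absolute effect solves
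$$
m(\rho)\,\rho^{2+\kappa}=1,
$$
where $\kappa\in[0,2]$ is the cost of not knowing the signs. When neighborhoods are well populated, $m(\rho)$ is the number of observations in a strip around the boundary, as in a univariate design. When they are mostly empty, $m(\rho)$ counts only the close pairs that straddle the boundary. The main work is to prove that, to polynomial order, no test can extract more from the other observations.

This paper makes two contributions. First, it gives a minimax theory of global testing in multivariate RD designs that covers all dimensions, including the dimensions at which pooling stops removing the curse of dimensionality. In the well-populated regime, the arguments are the classical ones of Ingster and Suslina (2003). The critical values allow for worst-case bias, following Armstrong and Koles\'ar (2018) and Imbens and Wager (2019).

Second, it adds to recent work on rough design densities. Close pairs were used for variance estimation by Robins et al.\ (2008). Their correction by polynomial interpolation is due to Aronow and Lopatto (2026) and Dobriban et al.\ (2026), and Hou and Li (2026) use a related construction for conditional treatment effects under overlap. The lower bound below uses the method of Aronow and Lopatto (2026), in which a random density lets a prior imitate functions of the realized design. Lemma 4 is a version of their construction, and the reweighting of the prior and the cardinal polynomials in Lemma 3 also follow them. Their interpolation estimate, at cost $1/\epsilon$, fails on a set of measure about $\epsilon^{d}$, which gives the wrong exponent at a boundary. The new step is to interpolate the treatment indicator by continuous functions with a kink. This reduces the measure to about $\epsilon^{d+1}$ and leaves a Gaussian testing problem on a few exceptional observations.

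Subsection 1.1 gives an example and subsection 1.2 states the assumptions. Section 2 presents the detection limits, Section 3 constructs the tests, and Section 4 concludes. All proofs are in the appendix.

\subsection{Simple Example}

Suppose a unit is treated when each of $d$ scores exceeds a cutoff, and the regression functions have two bounded derivatives. Detecting an effect of size $\rho$ calls for a bandwidth of order $\sqrt\rho$. The strip of that width contains about $n\sqrt\rho$ observations, whatever $d$ is. However, if the density of the scores is rough, treated and control units in the strip can be concentrated along different parts of the boundary. A pooled difference then mixes the treatment effect with a difference in composition. Comparing units locally removes this problem, but requires that local comparisons exist.

Table 1 reports the resulting exponents. An entry $a$ stands for the rate $n^{-a}$, so larger entries are better. The first row is the usual exponent $2/(4+d)$. The others are proved below.

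\begin{table}[H]
\centering
\caption{Exponents for $s=2$.}
\begin{tabular}{lcccccc}
\toprule
Number of running variables & 2 & 3 & 5 & 7 & 9 & 12\\
\midrule
Estimation at one boundary point & .333 & .286 & .222 & .182 & .154 & .125\\
Sign-based tests (at most) & .360 & .327 & .277 & .240 & .212 & --\\
Optimal test, unknown signs & .364 & .333 & .286 & .250 & .222 & .181$^*$\\
Optimal test, effects of one sign & .400 & .400 & .400 & .314 & .259 & .206\\
\bottomrule
\end{tabular}

\vspace{0.4em}
\footnotesize $^*$With known error variance.
\end{table}

\subsection{Setup and Notation}

Let $X_i$ be a vector of $d\ge2$ running variables with bounded support $\mathbb X$, scaled to have volume one. The support is divided into a known treated region $\Omega_1$ and a known control region $\Omega_0$, with common boundary $\cB$. Let $T_i=\one(X_i\in\Omega_1)$, $\mu_t(x)=\E[Y_i(t)\mid X_i=x]$ and $\tau=\mu_1-\mu_0$. For $s>0$, the norm $\|\cdot\|_{C^s}$ bounds all derivatives up to order $\lceil s\rceil-1$, together with the H\"older constant of the highest ones with exponent $s-\lceil s\rceil+1$. Write $B(x,r)$ for a Euclidean ball.

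\begin{assumption}
(i) $\cB$ is a finite union of pieces $\Phi([0,1]^{d-1})$, where each $\Phi$ is a smooth embedding of a neighborhood of the cube. (ii) For some $c>0$, the set $\Omega_t\cap B(x,r)$ has volume at least $cr^d$ for all $x\in\cB$, $r\le1$ and $t\in\{0,1\}$. (iii) In some ball contained in $\mathbb X$ and centered on $\cB$, the boundary is the graph of a smooth function, after a rotation, and $\Omega_1$ is the region on or above it.
\end{assumption}

\begin{assumption}
The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., and $X_i$ has a density $f$ with $1/\bar f\le f\le\bar f$ on $\mathbb X$, where $\bar f>1$.
\end{assumption}

\begin{assumption}
$Y_i=\mu_{T_i}(X_i)+\varepsilon_i$, where $\|\mu_t\|_{C^s(\R^d)}\le L$, $\E[\varepsilon_i\mid X_i]=0$ and $\E[\varepsilon_i^4\mid X_i]\le3$.
\end{assumption}

Assumption 1 allows corners. The number 3 in Assumption 3 only fixes the units of $Y_i$. Write $\sigma^2(x)=\V(Y_i\mid X_i=x)$. Constants $c,C>0$ may change from line to line and do not depend on $n$ or on the distribution within the model. The relation $\asymp$ means equality up to such constants.

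\section{Detection Limits}

\subsection{Minimax Rates}

The null hypothesis is
$$
H_0:\ \tau(x)=0\text{ for all }x\in\cB .
$$
The size of an effect is measured by $\|\tau\|_1=\int_\cB|\tau|\,dS$, where $S$ is surface measure. Up to constants, this is the average absolute effect of Samiahulin (2026). For $\gamma\ge s$ and $L'>0$, consider the alternatives
\begin{align*}
\cA_\gamma(\rho)&:\ \|\tau\|_1\ge\rho,\text{ and }\|\tau\circ\Phi\|_{C^\gamma}\le L'\text{ on each piece};\\
\cA_+(\rho)&:\ \|\tau\|_1\ge\rho,\text{ and }\tau\ge0\text{ on }\cB .
\end{align*}
The leading case is $\gamma=s$, where a large $L'$ adds no restriction. A larger $\gamma$ describes an effect that is smoother than the baseline outcome.

Fix $\alpha\in(0,1/2)$. The detection radius $\rho_n^*$ is the infimum of the $\rho$ for which some test, possibly randomized, has size at most $\alpha$ under $H_0$ and power at least $1-\alpha$ under the alternative. Both requirements are uniform over Assumptions 2 and 3. Define
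$$
\ell(r)=n^{(s-1)_+/d}\,r^{1/(s\wedge1)},\qquad m(r)=\min\{n r^{1/s},\ n^2\ell(r)^{d+1}\}.
$$
The first term of $m(r)$ counts observations in a strip of width $r^{1/s}$. The second counts pairs on opposite sides of the boundary that are within $\ell(r)$ of each other. The second is the smaller exactly when $r<n^{-s/d}$. The solution of $m(r)r^{2+\kappa}=1$ is $r=n^{-a(\kappa)}$, where
$$
a(\kappa)=\begin{cases}
\dfrac{s}{(2+\kappa)s+1}, & d\le(2+\kappa)s+1,\\[3mm]
\dfrac{2+(s-1)_+(d+1)/d}{2+\kappa+(d+1)/(s\wedge1)}, & d>(2+\kappa)s+1.
\end{cases}
$$
In the second case, $a(\kappa)$ is strictly between $s/d$ and the first expression. Finally, let $\kappa_\gamma=(d-1)/(2\gamma)$.

\begin{theorem}
Let Assumptions 1--3 hold, and allow tests to use $\sigma^2(\cdot)$. Set $\kappa=0$ for $\cA_+$ and $\kappa=\min\{2,\kappa_\gamma\}$ for $\cA_\gamma$. Then, for all $d\ge2$ and $\gamma\ge s>0$,
$$
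n^{-a(\kappa)-o(1)}\le\rho_n^*\le Cn^{-a(\kappa)}.
$$
If $d\le(2+\kappa)s+1$, then $\rho_n^*\asymp n^{-a(\kappa)}$. The lower bounds hold with standard normal errors. The upper bounds do not require knowledge of $\sigma^2(\cdot)$ for $\cA_+$, or for $\cA_\gamma$ when $d\le4\gamma+1$.
\end{theorem}

For $s=\gamma=2$, the exponent with unknown signs is $4/(d+9)$ up to $d=9$, and $(3d+1)/(d(d+5))$ afterwards. For effects of one sign, it is $2/5$ up to $d=5$, and $(3d+1)/(d(d+3))$ afterwards.

Theorem 1 also limits estimation. An estimator of a boundary average with weights bounded above and away from zero yields a test against $\cA_+$. Hence, when $d>2s+1$, no such average can be estimated uniformly at the univariate rate. The proof shows that this remains true for densities that are continuous and arbitrarily close to uniform. When the boundary is a hyperplane, it remains true even if the effect is known to be constant.

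\subsection{Unknown Variances and Smooth Densities}

The use of the variance in high dimensions cannot be dropped in general.

\begin{theorem}
Let Assumptions 1--3 hold with $\sigma^2(\cdot)$ unknown, and let $d>4\gamma+1$. For $\cA_\gamma$,
$$
n^{-a(2)-o(1)}\le\rho_n^*\le Cn^{-a(\kappa_\gamma)}.
$$
If $\gamma=s\le1$, the upper bound has the right exponent: $\rho_n^*=n^{-4s/(4s+3d+1)+o(1)}$.
\end{theorem}

Intuitively, an isolated effect of random sign looks like extra noise. When the noise level is unknown, evidence requires two comparisons near each other, and therefore four observations. Groups of four play a similar role in conditional independence testing (Canonne et al., 2018).

Samiahulin (2026) assumes that the density is as smooth as the regression functions, including across the boundary. The next result gives the detection radius under a uniform version of that assumption.

\begin{theorem}
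Let Assumptions 1--3 hold with $\sigma^2(\cdot)$ unknown. Suppose also that $f$ has an extension with $C^s(\R^d)$ norm at most $L_f$, where $L_f\ge1$. Then, for all $d\ge2$, $\rho_n^*\asymp n^{-2s/(4s+d+1)}$ for $\cA_s$, and $\rho_n^*\asymp n^{-s/(2s+1)}$ for $\cA_+$.
\end{theorem}

When $d>4s+1$, the exponent $2s/(4s+d+1)$ exceeds $a(2)$ if $s>1$, and exceeds $4s/(4s+3d+1)$ if $s\le1$. Theorems 1--3 therefore locate the thresholds exactly. With unknown variances, smoothness of the density improves the detection rate if and only if $d>4s+1$ for $\cA_s$, and if and only if $d>2s+1$ for $\cA_+$.

\subsection{Learning the Signs}

Call a test \emph{sign-based} if it works in two stages. It first uses half of the sample, in any way, to construct $\hat\Gamma:\cB\to[-1,1]$. It then applies to the other half a test that, conditional on the first half, has level $\alpha$ for the hypothesis $\int_\cB\hat\Gamma\tau f\,dS=0$. This level is only required under Assumption 3 with a uniform density and standard normal errors. These tests are the single-split, uniformly valid versions of the procedure of Samiahulin (2026). Averaging across folds is not covered.

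\begin{theorem}
Let Assumptions 1--3 hold with $2\le d\le4s+1$, and put
$$
a'=\frac{s(4s+1)}{(2s+1)(4s+d)}<\frac{2s}{4s+d+1}.
$$
For every $\delta>0$ there is $c>0$ such that, for large $n$, every sign-based test has power at most $\alpha+\delta$ against some distribution in $\cA_s(cn^{-a'})$ with a uniform density and standard normal errors.
\end{theorem}

No choice of machine learning estimator closes this gap. Against the alternatives in the proof, even the best estimate of a sign is correct with probability tending to $1/2$. The second stage thus receives a small fraction of the effect, but must still allow for the full smoothing bias.

\section{Estimation and Inference}

The tests are described for one piece $\Phi$ of the boundary. With several pieces, $\alpha$ is divided equally among them, and $H_0$ is rejected if it is rejected on any piece.

\subsection{Boundary Comparisons}

Fix a tolerance $r\in(0,1)$. If $r\ge n^{-s/d}$, set $h=\ell=r^{1/s}$. Otherwise, set $h=n^{-1/d}$ and $\ell=\ell(r)$. Round both up to powers of two, and let $K=\lceil nh^d\rceil$. In both cases,
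\begin{equation}\label{scales}
\ell\le h,\qquad \ell^s\le Cr,\qquad h^s(\ell/h)^{s\wedge1}\asymp r,\qquad n/K\asymp h^{-d},\qquad K(\ell/h)^{2d}\asymp m(r)\ell^{d-1}.
\end{equation}
Divide $[0,1]^{d-1}$ into cubes $Q$ of side $h$. Let $B_Q$ be a ball of radius $C_1h$, centered on $\Phi(Q)$, that contains every point within $h$ of $\Phi(Q)$. Since $\Phi$ is bi-Lipschitz, no point lies in more than a constant number $C_2$ of these balls. Let $D$ be the dimension of the polynomials on $\R^d$ of degree less than $s$. A \emph{site} consists of a cube, one of $K$ batches and one of two folds. Comparisons are formed as follows.

\begin{enumerate}
\item Draw $n'\sim\text{Poisson}(n/2)$ and keep the first $n'$ observations. If $n'>n$, do not reject.

\item Give each observation, independently and uniformly, a batch, a fold, a role (anchor or pair) and a number $l\le C_2$. Send it to the site with that batch and fold whose ball is the $l$th ball containing it. Discard it if there is no such ball.

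\item At each site, look for $D$ treated anchors and $D$ control anchors such that each group has Vandermonde determinant at least $c_0$ in absolute value, after $B_Q$ is rescaled to the unit ball. Let $\hat P_1$ and $\hat P_0$ be the polynomials of degree less than $s$ that interpolate their outcomes.

\item Divide $Q$ into subcubes of side $\ell$. Call the center $y$ of a subcube eligible if the site has pair observations $i_1$ (treated) and $i_0$ (control) within $\ell$ of $\Phi(y)$. Choose an eligible $y$ uniformly at random, and compute
$$
Z=\big[Y_{i_1}+\hat P_1(\Phi(y))-\hat P_1(X_{i_1})\big]-\big[Y_{i_0}+\hat P_0(\Phi(y))-\hat P_0(X_{i_0})\big].
$$
\end{enumerate}

All remaining choices follow a fixed rule that uses only the running variables at the site. A site yields no comparison if step 3 or step 4 fails. Denote the comparisons by $Z_1,\dots,Z_N$ and their locations by $y_1,\dots,y_N$. Let $\E_X$ and $\V_X$ denote moments conditional on the running variables and the randomization.

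\begin{lemma}
There are constants $c_0$, $C_3$ and $\bar v$, depending only on $s$, $L$ and the geometry, with the following properties.
\begin{enumerate}
\item[(i)] The comparisons are conditionally independent, with $|\E_XZ_j-\tau(\Phi(y_j))|\le\Delta\equiv C_3r$ and $\E_XZ_j^4\le\bar v$.
\item[(ii)] Suppose $n'$ observations are used even if $n'>n$. Then the sites are independent and the two folds are identically distributed. For each center $y$, the expected number of comparisons at $y$ in a fold is $\asymp m(r)\ell^{d-1}$.
\end{enumerate}
\end{lemma}

\subsection{Test Statistics}

Let $b$ be $r^{1/\gamma}$ rounded up to a power of two, so that $b\ge\ell$. Divide $[0,1]^{d-1}$ into blocks $G$ of side $b$. Let $S_{kG}$ be the sum, and $N_{kG}$ the number, of the comparisons of fold $k$ located in $G$. Define
$$
V=\sum_GN_{1G}N_{2G},\qquad V'=\sum_GN_{1G}N_{2G}\big[\bar v^2+\bar v\Delta^2(N_{1G}+N_{2G})\big].
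$$
The three tests reject when the following inequalities hold:
\begin{align*}
\text{Sum test:}&\quad \textstyle\sum_jZ_j>\Delta N+\sqrt{\bar vN/\alpha},\\
\text{Product test:}&\quad \textstyle\sum_GS_{1G}S_{2G}>\Delta^2V+\sqrt{V'/\alpha},\\
\text{Square test:}&\quad \textstyle\sum_j(Z_j^2-\V_XZ_j)>\Delta^2N+\sqrt{\bar vN/\alpha}.
\end{align*}
Only the square test uses $\sigma^2(\cdot)$. In the product test, the local sum from one fold takes the place of an estimated sign. Since the bias of each factor is controlled, the null bias is of order $\Delta^2$. This is how the test avoids the loss in Theorem 4.

\begin{theorem}
Let Assumptions 1--3 hold.
\begin{enumerate}
\item[(i)] For every $n$ and $r$, each test rejects a true $H_0$ with probability at most $\alpha$, conditional on the running variables. This does not use the bounds on $f$.
\item[(ii)] Let $r=n^{-a(\kappa)}$, where $\kappa=0$, $\kappa_\gamma$ and $2$ for the sum, product and square tests. For a sufficiently large constant $C$ and all large $n$, these tests have power at least $1-\alpha$ against $\cA_+(Cr)$, $\cA_\gamma(Cr)$ and $\cA_\gamma(Cr)$, respectively.
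\end{enumerate}
\end{theorem}

\section{Conclusion}

Without a smooth density, pooling along a boundary delivers the univariate rate only when $d\le2s+1$, even for effects of one sign. Not knowing the signs raises the required number of comparisons from $\rho^{-2}$ to $\rho^{-2-\kappa}$. In high dimensions, only close pairs across the boundary supply such comparisons.

Several questions remain. The factor $n^{o(1)}$ in Theorem 1 is not determined. With unknown variances and $d>4\gamma+1$, the exact exponent is found here only for $\gamma=s\le1$. Finally, the tests require a smoothness bound, discard data and use conservative critical values. Their constants would need to be improved for applied work.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Armstrong, T. B. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

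Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bugni, F. A., F. Crippa and D. Restrepo (2026). Manipulation testing in boundary discontinuity designs. arXiv:2609.00350.

Canonne, C. L., I. Diakonikolas, D. M. Kane and A. Stewart (2018). Testing conditional independence of discrete distributions. \emph{Proceedings of STOC}.

Cattaneo, M. D., R. Titiunik and R. Yu (2026). Estimation and inference in boundary discontinuity designs: location-based methods. arXiv:2505.05670.

Chen, X. and W. Y. Gao (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Dobriban, E., R. Mukherjee, J. M. Robins and Z. Wang (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

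Imbens, G. and S. Wager (2019). Optimized regression discontinuity designs. \emph{Review of Economics and Statistics} 101.

Ingster, Yu. I. and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Keele, L. J. and R. Titiunik (2015). Geographic boundaries as regression discontinuities. \emph{Political Analysis} 23.

Papay, J. P., J. B. Willett and R. J. Murnane (2011). Extending the regression-discontinuity approach to multiple assignment variables. \emph{Journal of Econometrics} 161.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Samiahulin, A. (2026). Global testing in multivariate regression discontinuity designs. arXiv:2602.03819.
\par}

\section{Appendix}

\subsection{Supporting Lemmas}

\subsubsection{Proof of Lemma 1}
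\begin{proof}
(i) Different sites use different observations, which gives conditional independence. By Cramer's rule, the Lagrange polynomials of the anchors have bounded coefficients in the rescaled coordinates. Thus $Z$ combines $2D+2$ outcomes with bounded weights, and its fourth moment is bounded.

Let $P_t=\E_X\hat P_t$. The bracket for side $t$ has conditional mean
$$
\mu_t(\Phi(y))+(\mu_t-P_t)(X_{i_t})-(\mu_t-P_t)(\Phi(y)).
$$
If $s\le1$, then $P_t$ is constant and the last two terms total $O(\ell^s)$. If $s>1$, then $\mu_t-P_t$ equals the Taylor remainder of $\mu_t$ minus the interpolant of that remainder. On $B_Q$, the remainder is $O(h^s)$ and has gradient $O(h^{s-1})$. Hence $\mu_t-P_t$ has gradient $O(h^{s-1})$, and the last two terms total $O(\ell h^{s-1})$. Both bounds are $O(r)$ by \eqref{scales}.

(ii) By Poisson thinning, the anchor and pair samples of all sites are independent Poisson processes. Each has intensity $nf/(8KC_2)\asymp h^{-d}$ on $B_Q\cap\mathbb X$.

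After rescaling, the set $O=\Omega_t\cap B_Q$ has volume at least some $c>0$. The Vandermonde determinant is a nonzero polynomial in the $D$ points. So $c_0$ can be chosen such that the $D$-tuples in the unit ball with absolute determinant below $c_0$ have volume at most $c^D/2$. The other tuples in $O^D$ have volume at least $c^D/2$. With probability bounded away from zero, the anchors on side $t$ are exactly $D$ points forming such a tuple. Thus step 3 succeeds with probability bounded away from zero.

A given $y$ is eligible with probability at most $C(\ell/h)^{2d}$. With probability at least $c(\ell/h)^{2d}$, the pair sample consists of exactly one point in each set $\Omega_t\cap B(\Phi(y),\ell)$. On that event, $y$ is one of at most $C$ eligible centers. Each site of its cube therefore yields a comparison at $y$ with probability $\asymp(\ell/h)^{2d}$. Summing over the $K$ batches and using \eqref{scales} proves the claim.
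\end{proof}

\subsubsection{Local Stability of the Effect}

\begin{lemma}
Let $F$ have bounded $C^\gamma$ norm on $[0,1]^{d-1}$, let $q\in\{1,2\}$, and divide the cube into dyadic blocks $G$ of side $b$. If $\|F\|_q\ge C(\Delta+b^\gamma)$ for a sufficiently large $C$, then
$$
\sum_Gb^{d-1}\big(\inf_G|F|-\Delta\big)_+^q\ge(\|F\|_q/2)^q .
$$
\end{lemma}

\begin{proof}
Let $k$ be a large power of two. Taking $C$ large relative to $k$ ensures $kb\le1$. On a dyadic cube $G'$ of side $kb$, the function $F$ is within $O((kb)^\gamma)$ of its Taylor polynomial $P$. By equivalence of norms on polynomials, $\sup_{G'}|\nabla P|\le C'(kb)^{-1}(\operatorname{avg}_{G'}|P|^q)^{1/q}$. Hence the oscillation of $F$ on any block $G\subset G'$ is at most
$$
C'k^{-1}(\operatorname{avg}_{G'}|F|^q)^{1/q}+C'(kb)^\gamma .
$$
The step function $(\inf_G|F|-\Delta)_+$ therefore differs from $|F|$ in $L^q$ by at most $C'k^{-1}\|F\|_q+C'(kb)^\gamma+\Delta$. Choose $k$ and then $C$ to make this at most $\|F\|_q/2$.
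\end{proof}

\subsubsection{Interpolating the Treatment Indicator}

Let $E=[-1,1]^d$, and write its points as $x=(z,g)$ with $z\in\R^{d-1}$. For a function $F$ on $E^k$, let $\|F\|_\otimes$ be the infimum of $\sum_l|\lambda_l|$ over all countable representations
$$
F(x_1,\dots,x_k)=\sum_l\lambda_l\prod_{i=1}^ka_{li}(x_i),\qquad a_{li}:E\to[-1,1]\text{ measurable}.
$$
This norm is submultiplicative and dominates the supremum norm. For vector-valued functions, it is the maximum over coordinates.

Fix an integer $J$. A \emph{kinked polynomial} equals one polynomial of degree at most $J$ on $\{g\ge0\}$ and another on $\{g<0\}$, where the two agree on $\{g=0\}$. Let $\phi$ be a column vector listing a basis of this space.

\begin{lemma}
Let $\eta\in(0,1)$, $\epsilon\in(0,1/2)$ and $1\le k\le J$. There is a symmetric vector-valued function $\beta_k$ of $\mathbf x=(x_1,\dots,x_k)\in E^k$ with $\|\beta_k\|_\otimes\le C\epsilon^{-1}\log^C(1/\epsilon)$ whose residuals
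$$
e_i=\one(g_i\ge0)-\beta_k(\mathbf x)'\phi(x_i),\qquad i\le k,
$$
lie in $[0,1]$ almost everywhere. All residuals vanish outside a set of volume at most $C\epsilon^{(d+1)(1-\eta)}$, which is a null set if $k=1$. The constants depend only on $J$, $d$ and $\eta$.
\end{lemma}

\begin{proof}
Ignore the null set on which some $g_i=0$. Three interpolants are combined.

\emph{Two interpolants in the normal direction.} With $g_\pm=\max(\pm g,0)$, define
$$
u_1(x)=1-\prod_{i:g_i>0}(1-g_+/g_i),\qquad u_0(x)=\prod_{i:g_i<0}(1-g_-/|g_i|).
$$
Both are kinked polynomials, and both equal $\one(g_i>0)$ at each $x_i$. Let $\hat g_i$ be $|g_i|$ rounded down to a power of two, and put
$$
\chi_1=\one\Big(\prod_{i:g_i>0}\hat g_i<\epsilon\Big),\qquad\chi_0=\one\Big(\prod_{i:g_i<0}\hat g_i<\epsilon\Big).
$$
Fixing the signs and the relevant $\hat g_i$ splits $\{\chi_t=0\}$ into at most $C\log^k(1/\epsilon)$ product sets. On each, a coefficient of $u_t$ is a sum of at most $C$ product functions bounded by $C/\epsilon$. Therefore $\|\chi_t\|_\otimes\le C\log^k(1/\epsilon)$, and the coefficients of $(1-\chi_t)u_t$ have norm at most $C\epsilon^{-1}\log^k(1/\epsilon)$.

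\emph{An interpolant along the boundary.} Choose a smooth $\varphi\ge0$ with compact support in $\R^{d-1}\setminus\{0\}$ such that $\sum_{l\ge0}\varphi(2^lv)=1$ for $0<|v|\le2\sqrt d$. Define
$$
L_i(z)=\sum_{(l_j)}\ \prod_{j\ne i}\varphi\big(2^{l_j}(z_i-z_j)\big)\frac{(z-z_j)'(z_i-z_j)}{|z_i-z_j|^2},
$$
where the sum is over integers $l_j\ge0$ with $\prod_{j\neq i}2^{l_j}\le1/\epsilon$, and a factor is zero if $z_i=z_j$. Then $L_i(z_j)=0$ for $j\ne i$, and $0\le L_i(z_i)\le1$. A nonzero factor requires $2^{l_j}\le C/|z_i-z_j|$. Hence $L_i(z_i)=1$ whenever $\prod_{j\ne i}|z_i-z_j|\ge C\epsilon$.

Let $H(v)$ be a coordinate of $\varphi(v)v/|v|^2$. Expand $H(2^lv)$ in a Fourier series with a fixed, sufficiently large period. The coefficient at frequency $\nu$ is at most $C2^{-l(d-1)}(1+2^{-l}|\nu|)^{-d}$ in absolute value, so the coefficients are absolutely summable uniformly in $l\ge0$. Sines and cosines of $z_i-z_j$ are sums of two product functions. Thus $\|H(2^l(z_i-z_j))\|_\otimes\le C$, and the $j$th factor of $L_i$ has coefficients of norm at most $C2^{l_j}$. The coefficients of $L_i$ therefore have norm at most $C\epsilon^{-1}\log^k(1/\epsilon)$.

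\emph{Combination.} Let $\beta_k$ be the coefficient vector of
$$
(1-\chi_1)u_1+\chi_1(1-\chi_0)u_0+\chi_1\chi_0\sum_{i:g_i>0}L_i .
$$
It is symmetric and satisfies the norm bound. Its residuals are $e_i=\chi_1\chi_0\one(g_i>0)(1-L_i(z_i))$, and $\chi_1\chi_0=0$ if $k=1$. A nonzero residual requires both
$$
\prod_i|g_i|\le2^k\epsilon^2\qquad\text{and}\qquad\min_i\prod_{j\ne i}|z_i-z_j|\le C\epsilon .
$$
Under the uniform distribution on $E^k$, these events are independent. The function $|g|^{-(1-\eta)}$ is locally integrable on $\R$, and so is $|z|^{-(d-1)(1-\eta)}$ on $\R^{d-1}$. By Markov's inequality, the two probabilities are at most $C\epsilon^{2(1-\eta)}$ and $C\epsilon^{(d-1)(1-\eta)}$. Their product gives the bound.
\end{proof}

\subsubsection{Priors That Imitate a Function of the Design}

The interpolant in Lemma 3 depends on the realized running variables, while a regression function cannot. The next lemma overcomes this by correlating the regression function with the density.

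\begin{lemma}
Fix integers $J,M,D'$ and $\delta\in(0,1)$. Let $\vartheta$ be uniform on $[-1,1]^{D'}$. There is $c_*>0$ with the following property. Let $v_k:E^k\to\R^{D'}$, $1\le k\le J$, be symmetric with $\|v_k\|_\otimes\le c_*$, and put $v_0=0$. Then there are laws $\pi_\xi$, $\xi\in\{-1,0,1\}$, for a function $p:E\to[1-\delta,1+\delta]$ and a vector $\theta\in[-1,1]^{D'}$ such that the law of $p$ does not depend on $\xi$, and
$$
\E_{\pi_\xi}\Big[H(\theta)\prod_{i\le k}p(x_i)\Big]=\E\Big[\prod_{i\le k}p(x_i)\Big]\ \E\big[H(\vartheta-\xi v_k(\mathbf x))\big]
$$
for all $0\le k\le J$, all $\mathbf x\in E^k$ and all polynomials $H$ of degree at most $M$.
\end{lemma}

\begin{proof}
Let $(P_j)$ be a basis of the polynomials of degree at most $M$ that is orthonormal for the law of $\vartheta$. Expanding in powers of $v$, with multi-indices $\iota$, gives
$$
\sum_jP_j(\theta)\E[P_j(\vartheta-v)]=1+\sum_{1\le|\iota|\le M}q_\iota(\theta)v^\iota
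$$
for certain polynomials $q_\iota$. By orthonormality,
\begin{equation}\label{tilt}
\E\Big[H(\vartheta)\Big(1+\sum_\iota q_\iota(\vartheta)v^\iota\Big)\Big]=\E[H(\vartheta-v)].
\end{equation}
Taking $H=1$ shows that $\E[q_\iota(\vartheta)]=0$.

If $c_*\le1$, each monomial $v_k^\iota$ is symmetric with norm at most $c_*$. Symmetrize a representation of it, and apply the polarization identity
$$
\sum_{\text{permutations }\varsigma}\ \prod_ia_{\varsigma(i)}(x_i)=2^{-k}\sum_{e\in\{-1,1\}^k}e_1\cdots e_k\prod_i\Big(\sum_je_ja_j(x_i)\Big).
$$
This gives $v_k^\iota(\mathbf x)=\sum_l\lambda_{k\iota l}\prod_ia_{k\iota l}(x_i)$, with the same function in each factor, where $|a_{k\iota l}|\le1$ and $\sum_l|\lambda_{k\iota l}|\le Cc_*$.

Monomials are linearly independent on the rectangle $\{(u,u'):|u-1|\le\delta/2,\ |u'|\le\delta/4\}$. So, for each $1\le k\le J$, the rectangle carries a finitely supported signed measure $\sigma_k$ with $\int u^i(u')^j\,d\sigma_k=\one(i=0,j=k)$ whenever $i+j\le J$.

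Let $\nu$ be a finite, countably supported measure on functions $p:E\to[1-\delta,1+\delta]$. Define
$$
\mathcal T_\iota\nu=\sum_{k=1}^J\sum_l\lambda_{k\iota l}\cdot\big(\text{image of }\nu\otimes\sigma_k\text{ under }(p,u,u')\mapsto u+u'a_{k\iota l}\,p\big).
$$
The new functions also take values in $[1-\delta,1+\delta]$. A product of $k$ of their values is homogeneous of degree $k$ in $(u,u')$. The choice of the $\sigma_k$ therefore gives
\begin{equation}\label{mult}
\int\prod_{i\le k}p(x_i)\,d(\mathcal T_\iota\nu)=v_k^\iota(\mathbf x)\int\prod_{i\le k}p(x_i)\,d\nu,\qquad0\le k\le J .
\end{equation}
Define $|\mathcal T_\iota|$ in the same way using $|\lambda_{k\iota l}|$ and $|\sigma_k|$, and let $\bar{\mathcal T}=\sum_\iota\|q_\iota\|_\infty|\mathcal T_\iota|$, with suprema over $[-1,1]^{D'}$. This operator multiplies total mass by at most $Cc_*$, which is below $1/2$ for small $c_*$. Let $\nu_0$ be the point mass at $p\equiv1$, and let $\nu$ be the probability measure proportional to $\sum_{j\ge0}\bar{\mathcal T}^j\nu_0$. Then $\bar{\mathcal T}\nu\le\nu$. Consequently,
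$$
\pi_\xi(dp,d\theta)=\Big[\nu+\sum_\iota\xi^{|\iota|}q_\iota(\theta)\mathcal T_\iota\nu\Big](dp)\ \mathbb P(\vartheta\in d\theta)
$$
is nonnegative. Its $p$-marginal is $\nu$, since $\E[q_\iota(\vartheta)]=0$. Applying \eqref{mult} and then \eqref{tilt} proves the identity.
\end{proof}

\subsection{Proofs of Theorems}

\subsubsection{Proof of Theorem 1}
\begin{proof}
The upper bounds follow from Theorem 5. For a lower bound, it suffices to find priors on the null and the alternative whose sample distributions are at total variation distance less than $1-2\alpha$.

Work in a small box inside the ball of Assumption 1(iii), with coordinates $(z,g)$, where $g$ is the height above the graph. This change of coordinates preserves volume and changes H\"older norms by at most constant factors. All regression functions below vanish outside the box.

Fix smooth functions $A:\R^{d-1}\to[0,1]$ and $\zeta:\R\to[0,1]$ that equal one at the origin and are supported in $(-1,1)^{d-1}$ and $(-1,1)$. Let $A_j(z)=A((z-z_j)/b)$, where the $z_j$ are $\asymp b^{-(d-1)}$ points of a grid with spacing $10b$. The effect on the boundary will be
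\begin{equation}\label{trace}
\tau=\rho\sum_j\xi_jA_j .
\end{equation}
Under the null, $\xi=0$. For $\cA_\gamma$, the $\xi_j$ are independent uniform signs, and the $C^\gamma$ bound holds once $b\ge C\rho^{1/\gamma}$. For $\cA_+$, there is a single bump, $b$ is a small constant and $\xi_1=1$. Under both alternatives, $\|\tau\|_1\ge c\rho$.

\medskip\noindent\emph{Step 1: the case $d\le(2+\kappa)s+1$.}
Take $f=1$, $\mu_0=0$ and $\mu_1=\rho\sum_j\xi_jA_j(z)\zeta(g/h)$. Here $h=C\rho^{1/s}$, and $b=C\rho^{1/\gamma}$ for $\cA_\gamma$. Assumption 3 holds for large $C$. For $\cA_+$, the Kullback--Leibler divergence from the null is at most $Cnh\rho^2$.

For $\cA_\gamma$, write $\mu_\xi$ for the regression function of the observed outcome, and let $\xi'$ be an independent copy of $\xi$. Then $\int\mu_\xi\mu_{\xi'}=I\sum_j\xi_j\xi_j'$ with $I\asymp\rho^2hb^{d-1}$. Since $e^u\le1+u+u^2$ for $|u|\le1$ and $\cosh u\le e^{u^2/2}$, the chi-squared divergence satisfies
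\begin{equation}\label{ingster}
1+\chi^2=\E\Big(\int_{\mathbb X} e^{\mu_\xi\mu_{\xi'}}\Big)^n\le e^{Cnh\rho^4}\prod_j\cosh(nI)\le\exp\big(Cnh\rho^4+Cn^2h^2\rho^4b^{d-1}\big).
\end{equation}
These divergences are small when $n\rho^{2+\kappa+1/s}$ is small. This proves $\rho_n^*\ge cn^{-a(\kappa)}$.

\medskip\noindent\emph{Step 2: parameters when $d>(2+\kappa)s+1$.}
Fix $\omega>0$ and let $\rho=n^{-a(\kappa)-\omega}$, so that $\rho\le n^{-s/d-\omega}$. For a small $\eta>0$, set
$$
w=\begin{cases}n^{-1/d-\eta},&s\ge1,\\(\rho n^{2\eta})^{1/s},&s<1,\end{cases}\qquad\epsilon=\rho w^{-s}n^\eta,\qquad\bar m=n^2w^{d+1}\epsilon^{(d+1)(1-\eta)}.
$$
For small $\eta$, both cases give $w\le n^{-1/d-\eta}$ and $\rho\le\epsilon\to0$. They also give $w\epsilon\le\ell(\rho)n^{C\eta}$, and hence $\bar m\le m(\rho)n^{C\eta}$, with $C$ independent of $\eta$. Since $m(\rho)\rho^{2+\kappa}\le n^{-2\omega}$, $\eta$ can be fixed so that
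\begin{equation}\label{small}
\bar m\rho^{2+\kappa}\to0 .
\end{equation}
Next, fix integers $J>1/\eta$ and $M\ge d/s$. Constants may depend on these choices from now on. For $\cA_\gamma$, take $b=\max\{w,C\rho^{1/\gamma}\}$.

\medskip\noindent\emph{Step 3: the priors.}
Consider the cells $Q=(wu,0)+wE$, $u\in\mathbb Z^{d-1}$, whose projections meet the support of some $A_j$. This index $j=j(Q)$ is unique, and cells with different indices are disjoint. Each cell meets a bounded number of others. Write $x^Q=(x-(wu,0))/w$. Choose a smooth $\psi\ge0$, supported in the interior of $E$, with $\sum_u\psi(z-u,0)=1$. Let $\psi_Q(x)=A_{j(Q)}(z)\psi(x^Q)$. Given pairs $(p_Q,\theta_Q)$ with ranges as in Lemma 4, define
\begin{align*}
\mu(x)&=\sum_Q\psi_Q(x)\big[\rho\,\xi_{j(Q)}\one(g\ge0)+c_1w^s\theta_Q'\phi(x^Q)\big],\\
p(x)&=\prod_{Q\ni x}p_Q(x^Q),\qquad f=p\Big/\int_{\mathbb X}p .
\end{align*}
The functions $\mu_1$ and $\mu_0$ are obtained by using the formulas for $g\ge0$ and $g<0$ everywhere. Their $C^s$ norms are at most $C(\rho w^{-s}+c_1)$, which is below $L$ for a small constant $c_1$ and large $n$. Kinked polynomials are continuous at $g=0$, so the effect on the boundary is exactly \eqref{trace}. If the $\delta$ in Lemma 4 is small, $f$ satisfies Assumption 2. The errors are standard normal.

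Let $v_k=\rho(c_1w^s)^{-1}\beta_k$, with $\beta_k$ from Lemma 3. Then $\|v_k\|_\otimes\le Cn^{-\eta}\log^Cn\to0$, so Lemma 4 applies for large $n$. Given $\xi$, take the prior proportional to
$$
\Big(\int_{\mathbb X}p\Big)^n\prod_Q\pi_{\xi_{j(Q)}}(dp_Q,d\theta_Q).
$$
The first factor cancels the normalization of $f$ in the likelihood. The joint law of the parameters and the running variables is therefore proportional to
$$
\prod_Q\Big[\pi_{\xi_{j(Q)}}(dp_Q,d\theta_Q)\prod_{i:X_i\in Q}p_Q(X_i^Q)\Big]\,dX_1\cdots dX_n .
$$
Two facts follow. First, the law of $\mathbf X=(X_1,\dots,X_n)$ is the same for every $\xi$, including $\xi=0$. It is a mixture of i.i.d.\ laws with densities at most $\bar f$. Second, the $\theta_Q$ are independent given $(\mathbf X,\xi)$. If $Q$ contains $k\le J$ observations, with rescaled positions $\mathbf X^Q$, Lemma 4 shows that the conditional moments of $\theta_Q$ up to order $M$ are those of
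\begin{equation}\label{shift}
\vartheta_Q-\xi_{j(Q)}v_k(\mathbf X^Q),
\end{equation}
where the $\vartheta_Q$ are independent uniform vectors.

\medskip\noindent\emph{Step 4: reduction to the residuals.}
The probability that some cell contains more than $J$ observations is at most $Cw^{-(d-1)}(nw^d)^{J+1}\le Cn^{1-d\eta J}\to0$. Condition on $\xi$ and on an $\mathbf X$ outside this event.

Replace $\theta_Q$ by \eqref{shift}, one occupied cell at a time. The contribution of $\theta_Q$ to the vector of means is linear, involves at most $J$ coordinates and has norm at most $Cw^s$. Expand the normal density in this contribution to order $M$. The polynomial terms have the same expectation before and after the replacement. The remainder has $L^1$ norm at most $Cw^{s(M+1)}$, because all derivatives of the normal density are integrable. There are at most $Cn$ occupied cells. So the replacements change the law of the outcomes by at most $Cnw^{s(M+1)}\to0$ in total variation.

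After the replacements,
\begin{equation}\label{reduced}
Y_i=W_i+\xi_{j(i)}r_i+\varepsilon_i,\qquad W_i=c_1w^s\sum_Q\psi_Q(X_i)\vartheta_Q'\phi(X_i^Q),\qquad r_i=\rho\sum_{Q\ni X_i}\psi_Q(X_i)e_{Q,i}.
\end{equation}
Here $e_{Q,i}$ is the residual of Lemma 3 in cell $Q$, and $j(i)$ is the index of the cells containing $X_i$. Observations outside all cells are pure noise. Given $\mathbf X$, the vector $W$ is independent of $(\xi,\varepsilon)$ and has the same law under both hypotheses. Deleting it can therefore only increase the total variation distance.

Let $R_j=\sum_{i:j(i)=j}r_i^2$. For $\cA_+$, the remaining Kullback--Leibler divergence is $R_1/2$. For $\cA_\gamma$, the remaining chi-squared divergence is $\prod_j\cosh R_j-1\le\exp(\sum_jR_j^2/2)-1$. It suffices to prove that $\E R_1\to0$ in the first case and $\E\sum_jR_j^2\to0$ in the second.

\medskip\noindent\emph{Step 5: counting the residuals.}
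Call a cell exceptional if it contains at most $J$ observations and has a nonzero residual. Let $N_j$ count the exceptional cells with index $j$. Then $R_j\le C\rho^2N_j$. Take a union bound over the set of observations in the cell, which must have at least two elements. By Lemma 3 and the bound $f\le\bar f$, a cell is exceptional with probability at most $Cp_0$, where
$$
p_0=(nw^d)^2\epsilon^{(d+1)(1-\eta)}=\bar mw^{d-1}\le1 .
$$
By the same argument, two disjoint cells are both exceptional with probability at most $Cp_0^2$. There are at most $C(b/w)^{d-1}$ cells with a given index. Hence
$$
\E N_j\le C\bar mb^{d-1},\qquad\E N_j^2\le C\bar mb^{d-1}+C\bar m^2b^{2(d-1)}.
$$
For $\cA_+$, this gives $\E R_1\le C\bar m\rho^2\to0$ by \eqref{small}. For $\cA_\gamma$,
$$
\E\sum_jR_j^2\le C\bar m\rho^4+C\bar m^2\rho^4b^{d-1}.
$$
The first term vanishes by \eqref{small}, since $\kappa\le2$. If $b=w$, the second term is at most a constant times the first, since $p_0\le1$. Otherwise it is $C(\bar m\rho^{2+\kappa_\gamma})^2$, which vanishes since $\kappa\le\kappa_\gamma$. The total variation distance thus tends to zero. As $\omega>0$ was arbitrary, the lower bound follows.

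\medskip
It remains to justify the two comments after the theorem. Each $p$ can be mollified so that $f$ moves by at most $n^{-2}$ in $L^1$. This makes $f$ continuous and changes the sample distribution by $o(1)$. If treatment is assigned by a hyperplane, take $A_1\equiv1$ and let the cells cover the whole boundary. The argument for $\cA_+$ is unchanged, and $\tau\equiv\rho$ on $\cB$.
\end{proof}

\subsubsection{Proof of Theorem 2}
\begin{proof}
The displayed bounds follow from Theorem 1 and from the product test in Theorem 5. Let $\gamma=s\le1$, so that $a(\kappa_s)=4s/(4s+3d+1)>s/d$. Fix $\omega>0$, and set $\rho=n^{-a(\kappa_s)-\omega}$ and $w=(\rho n^{2\eta})^{1/s}$. For small $\eta$, $w\le n^{-1/d-\eta}$ and $\rho^4n^4w^{3d+1}\to0$.

Repeat Steps 3 and 4 with three changes. First, use only the disjoint cells with $u\in(3\mathbb Z)^{d-1}$ in the box. Give each its own sign, and take $\psi_Q(x)=\psi(x^Q)$. Then $\|\tau\|_1\ge c\rho$ still holds. Second, take $\phi=1$, and let $\beta_k$ be the indicator that a strict majority of the $k$ points is treated. Then $\|\beta_k\|_\otimes\le2^k$, so Lemma 4 applies. If $k\le3$, at most one residual is nonzero. Third, let $Y_i\in\{-1,1\}$ have mean $\mu(X_i)$, and take $M=J>1/\eta$.

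The likelihood $\prod_i(1+Y_i\mu(X_i))/2$ of a cell with at most $J$ observations is a polynomial of degree at most $J$ in $\theta_Q$. So the replacement by \eqref{shift} is exact, and the means become $W_i+\xi_Qr_i$ as in \eqref{reduced}. Condition on $\mathbf X$ and $W$. The cells are independent, and the likelihood ratio of a cell is
$$
\frac12\sum_{\xi=\pm1}\ \prod_{i:X_i\in Q}\Big(1+\frac{\xi r_iY_i}{1+W_iY_i}\Big).
$$
This equals one if the cell has at most three observations, and is $1+O(\rho^2)$ otherwise. If $N_*$ cells have at least four observations, then $\chi^2\le\exp(C\rho^4N_*)-1$. Since $\E N_*\le Cw^{-(d-1)}(nw^d)^4=Cn^4w^{3d+1}$, the total variation distance tends to zero.
\end{proof}

\subsubsection{Proof of Theorem 3}
\begin{proof}
For the lower bounds, use Step 1 of the proof of Theorem 1, where $f=1$. The argument for $\cA_+$ applies in every dimension. For $\cA_s$, take outcomes in $\{-1,1\}$. Then $1+\chi^2=\E(1+\int\mu_\xi\mu_{\xi'})^n$, so the term $Cnh\rho^4$ in \eqref{ingster} disappears. The other term is $Cn^2\rho^{4+(d+1)/s}$, which gives the stated rate.

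For the upper bounds, fix a piece $\Phi$ and a dyadic $h$. Let $x_Q$ be the image of the center of each cube $Q$ of side $h$. The balls $B(x_Q,ch)$ are disjoint for small $c$. Consider the Gram matrix of the rescaled monomials of degree less than $s$ on $\Omega_t\cap B(x_Q,ch)$. Its determinant is $1/D!$ times the integral of the squared Vandermonde determinant. It is bounded away from zero by the argument in Lemma 1. Hence there is a function $K_{Qt}$ supported on this set, with $|K_{Qt}|\le Ch^{-d}$, such that $\int K_{Qt}P=P(x_Q)$ for all polynomials $P$ of degree less than $s$.

Split the sample into two equal folds, and let $S_{kQ}$ be the average of $(K_{Q1}-K_{Q0})(X_i)Y_i$ over fold $k$. Since $\mu_tf$ has bounded $C^s$ norm, $\E S_{kQ}=\tau(x_Q)f(x_Q)+O(h^s)$. Since the balls are disjoint, the covariance matrix $\Sigma$ of $(S_{kQ})_Q$ has operator norm at most $C/(nh^d)$. For independent vectors with common mean $e$ and covariance $\Sigma$,
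\begin{equation}\label{product}
\E[S_1'S_2]=|e|^2,\qquad\V(S_1'S_2)=\operatorname{tr}\Sigma^2+2e'\Sigma e .
\end{equation}
Let $U=h^{d-1}S_1'S_2$ and $h\asymp n^{-2/(4s+d+1)}$. Then
$$
\V(U)\le\frac{C}{n^2h^{d+1}}+\frac{C\,\E U}{nh}\le Ch^{4s}+Ch^{2s}\,\E U .
$$
Under $H_0$, $\E U\le Ch^{2s}$. If $R=\|\tau\circ\Phi\|_2$ is a large multiple of $h^s$, Lemma 2 gives $\E U\ge cR^2$. By Chebyshev's inequality, rejecting when $U$ exceeds a large multiple of $h^{2s}$ attains the rate $h^s$.

For $\cA_+$, use $h^{d-1}\sum_QS_{1Q}$ with $h\asymp n^{-1/(2s+1)}$. Its variance is at most $C/(nh)\le Ch^{2s}$. Its mean is $O(h^s)$ under $H_0$. By Lemma 2, the mean is at least $c\|\tau\circ\Phi\|_1-Ch^s$ under the alternative.
\end{proof}

\subsubsection{Proof of Theorem 4}
\begin{proof}
Use the bumps from the proof of Theorem 1. Take $\mu_0=0$ and $\mu_1=\rho\sum_j\xi_jA_j(z)\zeta(g/b)$, with independent uniform signs, $\rho=c_2n^{-a'}$ and $b=C_4\rho^{1/s}$. Put $\lambda^2=n\rho^2b^d$. Since $2\le d\le4s+1$, both $nb^d\to\infty$ and $\lambda\to0$ hold.

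Given the first half of the sample, the $\xi_j$ are independent with means $\bar\xi_j=\tanh(U_j)$. Conditional on $\xi$ and the running variables, $U_j\sim\mathcal N(\xi_jR_j,R_j)$, where $R_j$ is at most $\rho^2$ times the number of observations under bump $j$. That number is binomial with mean $\asymp nb^d$. Since $|\tanh u|\le\min(1,|u|)$, for each $q>0$,
\begin{equation}\label{posterior}
\E|\bar\xi_j|^q\le C\,\E R_j^{q/2}\le C\lambda^q .
\end{equation}

Let $u_j=\int_\cB\hat\Gamma A_j\,dS$, and let $\beta$ be the orthogonal projection of $\xi-\bar\xi$ onto the span of $u$. Conditional independence gives $\E|\beta|^2\le1$. With $h_j=b|\bar\xi_j|^{1/s}$, define
$$
\tilde\mu_1=\mu_1-\rho\sum_jA_j(z)\big[\bar\xi_j\zeta(g/h_j)+\beta_j\zeta(g/b)\big],
$$
where the first term in brackets is zero if $\bar\xi_j=0$. The corresponding effect satisfies $\int_\cB\hat\Gamma\tilde\tau\,dS=\rho u'(\xi-\bar\xi-\beta)=0$. Also, $\|\tilde\mu_1\|_{C^s}\le C\rho b^{-s}(1+|\beta|)$. Choose $C_4$ so that this is at most $L$ on the event $|\beta|^2\le2/\delta$, which has probability at least $1-\delta/2$. On that event, the second stage rejects with probability at most $\alpha$ under $\tilde\mu_1$.

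By \eqref{posterior}, the expected Kullback--Leibler divergence between the laws of the second half under $\mu_1$ and $\tilde\mu_1$ is at most
$$
Cn\rho^2b^d\,\E\Big[\sum_j|\bar\xi_j|^{2+1/s}+|\beta|^2\Big]\le Cn(\rho\lambda)^{2+1/s}+C\lambda^2 .
$$
The definition of $a'$ gives $\rho\lambda\le Cc_2^{2+d/(2s)}n^{-s/(2s+1)}$. The bound is therefore arbitrarily small for small $c_2$ and large $n$. By Pinsker's inequality, the power averaged over $\xi$ is then at most $\alpha+\delta$. The same bound holds for at least one value of $\xi$.
\end{proof}

\subsubsection{Proof of Theorem 5}
\begin{proof}
(i) Under $H_0$, Lemma 1(i) gives $|\E_XZ_j|\le\Delta$. Enlarging $\bar v$ if necessary, it also gives $\V_XZ_j\le\bar v$ and $\V_X(Z_j^2)\le\bar v$. So the sum and square statistics have conditional means at most $\Delta N$ and $\Delta^2N$, and conditional variances at most $\bar vN$. The $S_{kG}$ are conditionally independent, with $|\E_XS_{kG}|\le\Delta N_{kG}$ and $\V_XS_{kG}\le\bar vN_{kG}$. So the product statistic has conditional mean at most $\Delta^2V$ and conditional variance at most $V'$. Chebyshev's inequality proves the claim.

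(ii) Since $\mathbb P(n'>n)\to0$, it suffices to work in the setting of Lemma 1(ii). Write $m=m(r)$. On some piece, $F=\tau\circ\Phi$ satisfies $\|F\|_2\ge\|F\|_1\ge c\|\tau\|_1$. Let $R=\|F\|_1$ for the sum test and $R=\|F\|_2$ for the others, so that $R/r$ is large. A statistic $U$ with positive mean and a critical value $\hat c\ge0$ satisfy
\begin{equation}\label{power}
\mathbb P(U\le\hat c)\le\frac{4\V(U)}{(\E U)^2}+\frac{2\E\hat c}{\E U}.
\end{equation}
It remains to bound the right side by $Cr/R$ for each test.

\emph{Sum test.} Here $F\ge0$ and $mr^2=1$. Apply Lemma 2 with smoothness $s$ and blocks of side $\ell$. Together with Lemma 1, it gives $\E U\ge cmR-Cm\Delta\ge cmR/2$. Independence of the sites gives $\V(U)\le Cm$. Also, $\E\hat c\le Cm\Delta+C\sqrt m\le Cmr$.

\emph{Square test.} Here $mr^4=1$, and $\E_X[Z_j^2-\V_XZ_j]\ge(|F(y_j)|-\Delta)_+^2$. The same lemmas give $\E U\ge cmR^2$, $\V(U)\le Cm$ and $\E\hat c\le Cmr^2$.

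\emph{Product test.} Here $m^2b^{d-1}r^4\ge1$ and $mr^2\ge1$. Put $q=mb^{d-1}$. If $\inf_G|F|>0$, then $F$ has constant sign on $G$. So $|\E S_{kG}|\ge cq(\inf_G|F|-\Delta)_+$ for every block, and Lemma 2 gives $\E U\ge cm^2b^{d-1}R^2$.

Each site contributes to at most one block, so the second moment matrix of its contribution is diagonal. Summing over the independent sites shows that the covariance matrix of $(S_{kG})_G$ has operator norm at most $Cq$. By \eqref{product},
$$
\frac{\V(U)}{(\E U)^2}\le\frac{Cq^2b^{-(d-1)}}{(\E U)^2}+\frac{Cq}{\E U}\le\frac{C}{m^2b^{d-1}R^4}+\frac{C}{mR^2}\le\frac{Cr^2}{R^2}.
$$
Finally, $\E N_{kG}\le Cq$ and $\E N_{kG}^2\le C(q+q^2)$, and the folds are independent. Hence $\E V\le Cm^2b^{d-1}$ and $\E V'\le Cm^2b^{d-1}+Cr^2m^3b^{2(d-1)}$. It follows that $\E\hat c\le Cm^2b^{d-1}r^2$.

In all three cases, the right side of \eqref{power} is at most $Cr/R$. It is below $\alpha/2$ when $\|\tau\|_1$ is a sufficiently large multiple of $r$.
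\end{proof}

\end{document}
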